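# GENERAL LINEAR PROCESSES WITH REGULAR ERRORS: A LOCAL FLUCTUATION INEQUALITY WITHOUT BLOCKING FACTOR, APPLIED TO DENSITY AND MODE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Chanda and Ruymgaart (1987) bounded the local fluctuations of the empirical process of a two-sided linear process $X_i=\sum_kA_kZ_{i-k}$. In their inequality the variance is multiplied by a truncation length. We remove this factor for boxes of volume at most one, using the volume as variance parameter. We assume that the errors have a mildly regular density, that no nontrivial linear combination of the components is a finite moving average, and that $\mathcal N=\sum_k\min(1,\|A_k\||Z_0|)$ has a finite second moment. The result is a Bennett-type bound as for independent samples, plus a polynomial remainder whose order is attained in an example.

The remainder disappears if $\mathcal N$ has an exponential moment. For real processes with nonnegative coefficients this condition is also necessary. A Bernstein-type companion allows discrete errors, provided that the causal half of the series and its coordinates have bounded densities. Under an additional moment condition, the main inequality gives a.s. rates for density and mode estimators.

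*AMS subject classification:* primary 60E15, 62M10; secondary 62G07, 62G30.
*Key words and phrases:* two-sided linear processes, empirical processes, Bennett's inequality, density and mode estimation.

## 1. INTRODUCTION, NOTATION, ASSUMPTIONS

Linear processes include the stationary ARMA models, causal or not, and need not be strongly mixing; see Rosenblatt (1980). Their empirical processes therefore call for direct methods. For independent samples, a basic tool is an exponential bound for the fluctuation $\omega_n(R)$ of the empirical process inside a box $R$; see Ruymgaart and Wellner (1984) and Einmahl (1987). For linear processes with bounded, continuous marginal densities, Chanda and Ruymgaart (1987, Theorem 2.1) proved, in the notation of Section 2,

$$(1.1)\quad P(\omega_n(R)\ge\lambda)\le Cm\exp\Big[-\frac{c\lambda^2}{mF(R)}\,\psi\Big(\frac{\lambda}{n^{1/2}F(R)}\Big)\Big]+n\varphi(m,\epsilon).$$

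Here $\varphi(m,\epsilon)$ is the probability that truncating the series at lag $m$ causes an error larger than $\epsilon$. Both $\epsilon$ and $\varphi(m,\epsilon)$ must be small compared with $F(R)$ and $\lambda n^{-1/2}$. For polynomially decreasing coefficients, the factor $m$ becomes a power of $n$.

Sharper results have since been found for causal processes. Wu and Mielniczuk (2002) treat density estimators, and Wu (2006) obtains an a.s. oscillation bound of the i.i.d. order. Chen and Wu (2018) prove tail bounds with a polynomial term, which are sharp for the supremum over all half-lines. The maximal inequalities of Phandoidaen and Richter (2021) cover nonlinear models, with a variance functional that loses a logarithm under geometric decay and a power under polynomial decay. These arguments condition on the past. They do not carry over to two-sided series, in which an observation has no last innovation. Noncausal models have instead been approximated by finitely dependent ones, as in the limit theorems of Berkes, Hörmann and Schauer (2009) and the bounded-difference estimates of Garnier and Langhendries (2020).

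In this paper we remove the factor $m$ for two-sided vector processes satisfying Assumptions 1.1–1.3 below (Section 2). To our knowledge no such inequality was available. The main idea is to reveal the binary digits of all errors simultaneously, one scale at a time. A second theorem reduces or removes the factor for possibly discrete errors. We then consider density and mode estimation (Section 3), and discuss necessity and examples (Section 4).

Our results do not contain every case of (1.1). They need additional assumptions, concern boxes of volume at most one, and have constants depending on the process. They also use the volume of $R$ in place of $F(R)$. The two are comparable wherever the density is bounded away from zero, and Section 4 shows that the main inequality is false with $F(R)$.

We now specify the model. The errors $Z_j$ take values in $\mathbb R^{d'}$ and the $A_k$ are $d\times d'$ matrices. For vectors $|\cdot|$ is the maximum norm, and $\alpha_k=\|A_k\|$ is the corresponding operator norm. For sets $|\cdot|$ is Lebesgue measure.

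**ASSUMPTION 1.1.** *The $Z_j$, $j\in\mathbb Z$, are i.i.d., and both halves of the series*

$$(1.2)\quad X_i=\sum_{k\in\mathbb Z}A_kZ_{i-k}$$

*converge a.s. The law of $X_i$ is denoted by $F$.*

A *cube of level $l$* is a half-open dyadic cube of side $2^{-l}$.

**ASSUMPTION 1.2.** *(i) The errors have a density $p$. If $p_l(z)$ is the infimum of $p$ over the cube of level $l$ containing $z$, then for some $\gamma>0$*

$$(1.3)\quad 1-\int p_l=O(2^{-\gamma l}),\qquad l\to\infty .$$

*(ii) No $u\neq0$ satisfies $u^\top A_k=0$ for all but finitely many $k$.*

Dependence and tails enter through one random variable, which measures how many observations a single error displaces:

$$(1.4)\quad \mathcal N=N(|Z_0|),\qquad N(r)=\sum_{k\in\mathbb Z}\min(1,\alpha_kr).$$

**ASSUMPTION 1.3.** *We have $E\mathcal N^2<\infty$, and $q\ge2$ is such that $P(\mathcal N>y)=O(y^{-q})$.*

The choice $q=2$ is always possible when $E\mathcal N^2<\infty$. Together the assumptions imply $\sum\alpha_k<\infty$.

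The letters $c,C\in(0,\infty)$ denote generic constants. They may depend on the coefficients, the error law and $q$, but not on $n$, $\lambda$, $m$ or the box.

## 2. TWO FLUCTUATION INEQUALITIES

A *box* is a bounded product of nonempty intervals $(a_r,b_r]$. Let $\hat F_n$ be the empirical measure of $X_1,\dots,X_n$, and put

$$(2.1)\quad \omega_n(R)=\sup\{n^{1/2}|\hat F_n(R')-F(R')|:\ R'\subset R\text{ a box}\}.$$

The function $\psi(y)=2y^{-2}\int_0^y\log(1+u)\,du$ is decreasing, and

$$(1+y)^{-1}\le\psi(y)\le\min\{1,\,2y^{-1}\log(1+y)\}.$$

**THEOREM 2.1.** *Let Assumptions 1.1–1.3 hold. On an extension of the probability space there are random variables $M_1\le M_2\le\cdots$, with $P(M_n>m)\le Cnm^{-q}$, having the following property. For every box $R$ of volume $v\le1$, every $\lambda>0$ and every $m>n^{1/q}$,*

$$(2.2)\quad P(\omega_n(R)\ge\lambda,\ M_n\le m)\le C\exp\Big[-\frac{c\lambda^2}{v}\psi\Big(\frac{\lambda}{n^{1/2}v}\Big)\Big]+C\Big(\frac n{m^q}\Big)^{c\lambda n^{1/2}/(mv)} .$$

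*If $Ee^{\theta\mathcal N}<\infty$ for some $\theta>0$, or if $\lambda\ge Cn^{1/2}v$, then*

$$(2.3)\quad P(\omega_n(R)\ge\lambda)\le C\exp\Big[-\frac{c\lambda^2}{v}\psi\Big(\frac{\lambda}{n^{1/2}v}\Big)\Big].$$

We first record a version of the usual dyadic chaining argument.

**LEMMA 2.1.** *Let $\mu,\nu$ be random finite measures on a box $R$ of volume $v$, let $G$ be an event, and let $n>0$ be real. Suppose that for all boxes $R'\subset R$ and all $|t|\le c_0$,*

$$E[e^{t(\mu-\nu)(R')};G]\le C_0e^{C_0t^2n|R'|},\qquad E[e^{c_0\mu(R')};G]\le C_0e^{C_0n|R'|}.$$

*Then, for $x>0$ and with constants depending only on $d,c_0,C_0$,*

$$P\Big(\sup_{R'\subset R}|(\mu-\nu)(R')|\ge x,\ G\Big)\le C\exp\Big[-\frac{cx^2}{nv+x}\Big].$$

**PROOF.** Let $u\ge1$. By Markov's inequality, for fixed $R'$ the bounds

$$(2.4)\quad |(\mu-\nu)(R')|\le C\{(n|R'|u)^{1/2}+u\},\qquad (\mu+\nu)(R')\le C(n|R'|+u)$$

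hold on $G$ outside a set of probability $Ce^{-u}$. It suffices to bound the supremum by $C\{(nvu)^{1/2}+u\}$ outside such a set. For $u\ge nv$, apply the second bound to $R$.

Otherwise choose an integer $r$ with $2^{r-1}<(nv/u)^{1/2}\le2^r$. For $\mathbf l\in\{0,\dots,r\}^d$, divide the $k$th side of $R$ into $2^{l_k}$ equal parts, and put $\sigma=\sum l_k$. Apply (2.4) to each of the $2^\sigma$ cells, with $u+\sigma$ in place of $u$. The exceptional probabilities add up to at most $Ce^{-u}\sum_{\mathbf l}(2/e)^\sigma\le Ce^{-u}$.

A box with corners in the finest grid is a disjoint union of cells, at most $2^d$ for each $\mathbf l$. Its discrepancy is therefore at most

$$C\sum_{\mathbf l}\{(nv2^{-\sigma}(u+\sigma))^{1/2}+u+\sigma\}\le C(nvu)^{1/2}+C(r+1)^{d+1}u\le C(nvu)^{1/2}.$$

Any other box differs from such a box, or from the empty set, within $2d$ slabs of types $(0,\dots,r,\dots,0)$. Each slab has $(\mu+\nu)$-mass at most $C(nv2^{-r}+u+r)\le C(nvu)^{1/2}$. Q.E.D.

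**PROOF OF THEOREM 2.1.**

*Step 1. Uniform components.* We start with a splitting construction in the spirit of Nummelin (1978). Take i.i.d. uniform $(0,1)$ variables $V_j$, independent of the errors, and put

$$L_j=\min\{l\ge0:V_jp(Z_j)\le p_l(Z_j)\}.$$

Then $P(L_j>l)\le C2^{-\gamma l}$ and $P(Z_j\in dz,L_j=l)=(p_l-p_{l-1})(z)\,dz$, where $p_{-1}=0$. Let $\mathcal F_l$ be generated by all the $L_j$ and by the cubes of level $l$ containing the $Z_j$. Given $\mathcal F_l$ the errors are independent, and $Z_j$ is uniform on its cube if $L_j\le l$.

Fix an integer $r_0\ge2$ with $\gamma(r_0-1)>(d+1)(q+1)$. By Assumption 1.2(ii) there are disjoint finite sets $J_1,\dots,J_{r_0}\subset\mathbb Z$ such that $d$ of the columns of the $A_k$, $k\in J_r$, form a nonsingular matrix $B_r$. We call the $d$ error coordinates multiplying these columns in $X_i$ its *$r$th group*. The *level* of this group is $\max_{k\in J_r}L_{i-k}$.

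Select the two groups of lowest level, breaking ties by index, and let $L_i^*$ be the larger of their levels. The levels of different groups are independent, so $P(L_i^*>l)\le C2^{-\gamma(r_0-1)l}$. Hence

$$(2.5)\quad T_i=2^{(d+1)L_i^*}\quad\text{satisfies}\quad T_i\ge1,\quad ET_i^{q+1}<\infty .$$

For $l\ge L_i^*$, obtain $Y_{i,l}$ from $X_i$ by rounding the $2d$ selected coordinates down to multiples of $2^{-l}$. The conditional density of $X_i$ given $\mathcal F_l$ is

$$(2.6)\quad f_{i,l}(y)=2^{dl}E\big[K_i(2^l(y-Y_{i,l}))\mid\mathcal F_l\big].$$

Here $K_i$ is the convolution of the uniform densities on the two selected parallelepipeds $B_r[0,1]^d$. It is one of finitely many bounded Lipschitz functions with compact support.

*Step 2. Joint densities.* Fix a large integer $D$ with $J=\bigcup J_r\subset(-D/2,D/2)$. As in Chanda and Ruymgaart (1987) we split the sample into residue classes, but our modulus $D$ does not depend on $n$. By stationarity it suffices to treat a set $I\subset D\mathbb Z$ with at most $n$ elements. Put $\mu=\sum_{i\in I}\delta_{X_i}$ and $x=\lambda n^{1/2}/D$. We must bound the probability of

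$$(2.7)\quad \sup_{R'\subset R}|\mu(R')-E\mu(R')|\ge x .$$

The blocks $W_j=((Z_{j-k},L_{j-k}):-D/2<k\le D/2)$, $j\in D\mathbb Z$, are i.i.d., and $T_i$ is a function of $W_i$.

We claim that for $S\subset I$ the vector $(X_i)_{i\in S}$ has a density bounded by $C^{\#S}$. (For general bounds of this kind see Rudelson and Vershynin (2015).) Condition on all the $L_j$ and pick one selected group $r(i)$ for each $i\in S$. Condition further on the cube of level $L_i^*$ containing that group, and on all other error coordinates. The contributions $\zeta_i$ of these groups to their own $X_i$ are then independent, with densities at most $CT_i$. Moreover

$$X_i=\text{const}+\zeta_i+\sum_{i'\in S\setminus\{i\}}Q_{ii'}\zeta_{i'},\qquad \|Q_{ii'}\|\le C\sum_{k\in J}\alpha_{i-i'+k},$$

where $C$ does not depend on $D$. For large $D$ the column sums of these norms are at most $1/2$. All eigenvalues of $\mathrm{Id}+Q$ then have modulus at least $1/2$, so the conditional joint density is at most $\prod_{i\in S}2^dCT_i$. Taking expectations proves the claim.

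Expanding the product, we obtain for every measurable $\phi\ge0$

$$(2.8)\quad E\prod_{i\in I}(1+\phi(X_i))\le\exp\Big(Cn\int\phi\Big).$$

In particular $Ee^{t\mu(R')}\le\exp\{Cn|R'|(e^t-1)\}$ for $t>0$, and $E\mu(R)\le Cnv$.

Let $C_*$ be a large constant. If $x\ge C_*nv$, then (2.7) forces $\mu(R)\ge x$. This has probability at most

$$(eCnv/x)^x\le\Big(1+\frac x{nv}\Big)^{-x/2}\le\exp\Big[-\frac{x^2}{4nv}\psi\Big(\frac x{nv}\Big)\Big].$$

This proves (2.3), and hence (2.2), in that range. From now on $x<C_*nv$, and terms of the form $C\exp(-cx^2/(nv))$ can be absorbed in the first term of (2.2).

Put $f_i=f_{i,L_i^*}$ and $\nu(R')=\sum_{i\in I}\int_{R'}f_i$. Since $L_i^*$ is $\mathcal F_0$-measurable, $E\nu=E\mu$. We treat $\mu-\nu$ and $\nu-E\nu$ separately. This parallels the decomposition in Wu (2006), with a different filtration.

*Step 3. The digit martingale.* Fix a box $R'$ with shortest side $h$, and put $\pi_{i,l}=P(X_i\in R'\mid\mathcal F_l)$. By martingale convergence,

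$$(\mu-\nu)(R')=\sum_{l\ge0}\Delta_l,\qquad \Delta_l=\sum_{i\in I:\,L_i^*\le l}(\pi_{i,l+1}-\pi_{i,l}).$$

Given $\mathcal F_l$, the variable $\Delta_l$ is a centred function of the independent cubes of level $l+1$.

Write $s=2^{-l}$. Let $\mathcal X_{i,l}$ be the set of values of (1.2) as the errors range over their closed cubes of level $l$. Its diameter is at most $s\sum\alpha_k$. For a large constant $C_1$ put $B_y=y+[-C_1s,C_1s]^d$ and

$$\rho_l(y)=s^{-d}\min(|B_y\cap R'|,\,|B_y\setminus R'|),\qquad \rho_{i,l}=\inf_{\mathcal X_{i,l}}\rho_l\le\rho_l(X_i).$$

Suppose that the cube of level $l+1$ containing $Z_j$ is changed within its cube of level $l$. The two conditional laws of $Y_{i,l+1}$ can be coupled at distance at most $\alpha_{i-j}s$. By (2.6), $f_{i,l+1}$ changes by at most $C\alpha_{i-j}s^{-d}$. The change has integral zero and is supported in $B_y$ for every $y\in\mathcal X_{i,l}$. Thus $\pi_{i,l+1}$ changes by at most $C\alpha_{i-j}\rho_{i,l}$.

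We use the bounded differences inequality (McDiarmid (1989)): if a bounded centred function $H$ of independent variables changes by at most $c_j$ with its $j$th argument, then $Ee^{tH}\le\exp(t^2\sum c_j^2/8)$. It extends to countably many arguments by martingale convergence. Since

$$\sum_j\Big(\sum_i\alpha_{i-j}\rho_{i,l}\Big)^2\le\Big(\sum_k\alpha_k\Big)^2\sum_i\rho_{i,l}^2,$$

we get $E[e^{t\Delta_l}\mid\mathcal F_l]\le\exp(Ct^2\sum_i\rho_{i,l}^2)$ for all $t$. The resulting exponential supermartingale at $2t$, Fatou's lemma and the Cauchy–Schwarz inequality give

$$(2.9)\quad Ee^{t(\mu-\nu)(R')}\le\Big\{E\exp\Big(Ct^2\sum_{i\in I}\Xi(X_i)\Big)\Big\}^{1/2},\qquad \Xi=\sum_{l\ge0}\rho_l^2 .$$

Now $\rho_l\le C\min(1,h/s)$ and $\int\rho_l\le C|R'|$. For $s\le h$, the function $\rho_l$ vanishes outside the $C_1s$-neighbourhood of $\partial R'$, whose volume is at most $C|R'|s/h$. So for integers $r\ge1$,

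$$\int\rho_l^{2r}\le C^r|R'|\min(s/h,\,h/s).$$

Minkowski's inequality and summation of two geometric series yield $\int\Xi^r\le(Cr)^r|R'|$. Consequently $\int(e^{\epsilon\Xi}-1)\le C\epsilon|R'|$ for $0<\epsilon\le c$. By (2.8) and (2.9),

$$Ee^{t(\mu-\nu)(R')}\le\exp(Ct^2n|R'|),\qquad |t|\le c.$$

Lemma 2.1 now gives

$$(2.10)\quad P\Big(\sup_{R'\subset R}|(\mu-\nu)(R')|\ge x/3\Big)\le C\exp(-cx^2/(nv)).$$

*Step 4. The influence of one block.* For $r,j\in D\mathbb Z$ put

$$w_r(W_j)=\sum_{-D/2<k\le D/2}\min\{1,\alpha_{r+k}(1+|Z_{j-k}|)\},\qquad \tilde w_r=w_r+Ew_r(W_0).$$

By (2.6), $f_i\le CT_i$. Replace $W_j$ by $W_j'$, where $j\ne i$. This changes neither $T_i$ nor $K_i$, and every error lies within distance one of all points of its cube. Boundedness and Lipschitz continuity of $K_i$ show that the new density $f_i'$ satisfies

$$(2.11)\quad \|f_i-f_i'\|_\infty\le CT_i\{w_{i-j}(W_j)+w_{i-j}(W_j')\}.$$

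Since $N$ is subadditive,

$$\Lambda=\sum_{r\in D\mathbb Z}\tilde w_r(W_0)\le C+\sum_{-D/2<k\le D/2}N(|Z_{-k}|).$$

Thus $\Lambda$ inherits the moment and tail assumptions on $\mathcal N$.

For $T^*\in[1,\infty]$ define $\bar T_i=\min(T_i,T^*)$, $V=n+\sum_{i\in I}\bar T_i^q$, and

$$b_j=\sum_{i\in I\setminus\{j\}}\bar T_i\,\tilde w_{i-j}(W_j)+1_I(j)\bar T_j .$$

Let $E^{(j)}$ and $P^{(j)}$ denote integration over $W_j$ alone. Let $E'$ denote integration over an independent copy $\Lambda'$ of $\Lambda$. For convex nondecreasing $\phi$ with $\phi(0)=0$,

$$(2.12)\quad \sum_jE^{(j)}\phi(b_j)\le\sum_{i\in I}E'\phi(2\bar T_i\Lambda')+nE\phi(2\bar T_0).$$

To see this, separate the two terms of $b_j$ by $\phi(a+b)\le\phi(2a)+\phi(2b)$. With $\Lambda_j=\sum_r\tilde w_r(W_j)$, Jensen's inequality bounds the first by

$$\sum_{i\in I\setminus\{j\}}\frac{\tilde w_{i-j}(W_j)}{\Lambda_j}\,\phi(2\bar T_i\Lambda_j).$$

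Now integrate over $W_j$ and sum over $j$, using that the blocks have a common law.

The choices $\phi(u)=u^2$ and $\phi(u)=(2u/y-1)_+$ give

$$(2.13)\quad \sum_jE^{(j)}b_j^2\le CV,\qquad \sum_jP^{(j)}(b_j>y)\le CVy^{-q},\quad y>0.$$

Define $M_n$ as the maximum over the residue classes of $\sup_jb_j$, computed with $T^*=\infty$. It is nondecreasing in $n$, and (2.13) gives $P(M_n>m)\le Cnm^{-q}$.

*Step 5. The conditional densities.* Put $t=x/(C_*nv)<1$ and $T^*=t^{-1/q}$. The indices with $T_i>T^*$ contribute to $\nu(R)$ at most

$$\Gamma=\sum_{i\in I}\min(1,CvT_i)1\{T_i>T^*\}.$$

The summands are independent and lie in $[0,1]$. By (2.5), $E\Gamma\le Cnvt\le x/12$ if $C_*$ is large. Hence these indices contribute less than $x/3$ to $\sup_{R'}|(\nu-E\nu)(R')|$, except with probability at most $e^{-x/3+2E\Gamma}\le e^{-x/6}$.

Similarly $t\bar T_i^q\le1$. For a suitable $C_2$, the event $G=\{V\le C_2n\}$ therefore has $P(G^c)\le e^{-nt}$. As $v\le1$, both exceptional probabilities are at most $\exp(-cx^2/(nv))$.

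The remaining indices contribute at most $\int_R|H(y)|\,dy$, where

$$H(y)=\sum_{i\in I}\big(f_i(y)1\{T_i\le T^*\}-E[f_i(y);T_i\le T^*]\big).$$

Fix $y$, enumerate the blocks in any order, and let $d_j$ be the corresponding Doob martingale differences of $H(y)$. Every conditional expectation of $\bar T_i$ in this filtration is either $\bar T_i$ or $E\bar T_i$, and so is at most $C\bar T_i$. Thus (2.11) gives $|d_j|\le Cb_j$. Conditioning a function of $d_j$ on the earlier blocks amounts to applying $E^{(j)}$.

We truncate the differences as in Fuk and Nagaev (1971). For $\theta>0$,

$$E^{(j)}[e^{\theta d_j};|d_j|\le Cm]\le1+\delta_j,\qquad \delta_j=\theta^2E^{(j)}d_j^2+e^{C\theta m}P^{(j)}(|d_j|>1/\theta).$$

Here we used $e^u\le1+u+u^2$ for $|u|\le1$, and $1+u+u^2>0$ for all $u$. The products of the factors $e^{\theta d_j-\delta_j}1\{|d_j|\le Cm\}$ form a supermartingale. On $G_m=G\cap\{M_n\le m\}$ all the indicators equal one, and by (2.13)

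$$\sum_j\delta_j\le Cn\theta^2+Cn\theta^qe^{C\theta m}\le C_3n\theta^2+C_3nm^{-q}e^{C_3\theta m}.$$

The same applies to $-H(y)$. Put $z=x/(3v)$. Jensen's inequality for the average over $y\in R$, followed by Markov's inequality, yields

$$(2.14)\quad P\Big(\int_R|H|\ge x/3,\ G_m\Big)\le2\exp\big(-\theta z+C_3n\theta^2+C_3nm^{-q}e^{C_3\theta m}\big).$$

Take $\theta=\min\{z/(2C_3n),\ \log(m^q/n)/(C_3m)\}$. The right side is then at most

$$Ce^{-cz^2/n}+C(nm^{-q})^{cz/m}.$$

Since $z^2/n\ge x^2/(9nv)$, this and (2.10) prove (2.2).

Finally, suppose that $\mathcal N$, and hence $\Lambda$, has an exponential moment. Take $\theta=c't$ with $c'$ small, so that $\theta T^*\le c'$. Without truncation we have $E^{(j)}e^{\pm\theta d_j}\le1+\delta_j$, where now

$$\delta_j=E^{(j)}(e^{C\theta b_j}-1-C\theta b_j).$$

By (2.12) and $e^u-1-u\le u^2e^u$, we have $\sum\delta_j\le C\theta^2V$. So (2.14) holds with $G$ in place of $G_m$ and without the last term in the exponent. As $z=C_*nt/3$, the bound is at most $2e^{-cnt^2}\le2\exp(-cx^2/(nv))$. This proves (2.3). Q.E.D.

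**COROLLARY 2.1.** *Under Assumptions 1.1–1.3, for every box $R$ of volume $v\le1$ and every $\lambda>0$,*

$$(2.15)\quad P(\omega_n(R)\ge\lambda)\le C\exp\Big[-\frac{c\lambda^2}{v}\psi\Big(\frac{\lambda}{n^{1/2}v}\Big)\Big]+Cn\Big(\frac{v}{n^{1/2}\lambda}\Big)^q .$$

**PROOF.** Take $m=c\lambda n^{1/2}/v$ in (2.2) and add $P(M_n>m)$. If this $m$ is at most $n^{1/q}$, the assertion is trivial. Q.E.D.

We next drop Assumptions 1.2 and 1.3, so that the errors may be discrete. Choose thresholds $\infty\ge\epsilon_1\ge\epsilon_2\ge\cdots\ge0$, which may depend on $n$. Let $G_i$ be the event that

$$\Big|\sum_{k\ge g}A_kZ_{i-k}\Big|\le\epsilon_g\quad\text{and}\quad\Big|\sum_{k\le-g}A_kZ_{i-k}\Big|\le\epsilon_g\qquad\text{for all }g\ge1,$$

and put

$$(2.16)\quad \varphi=P(G_0^c),\qquad \kappa=1+\sum_{g\ge1}\min(1,\epsilon_g).$$

**THEOREM 2.2.** *Let Assumption 1.1 hold and let $\kappa<\infty$. Suppose that $X_0^+=\sum_{k\ge0}A_kZ_{-k}$ and each of its coordinates have densities bounded by $M$. Then, for every box $R$ of volume $v\le1$ and every $\lambda>0$,*

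$$(2.17)\quad P(\omega_n(R)\ge\lambda)\le C\exp\Big[-\frac{c\lambda^2}{\kappa(v+\lambda n^{-1/2})}\Big]+2n\varphi,$$

*where $c,C$ depend only on $d$ and $M$. If the errors are bounded and $\sum|k|\alpha_k<\infty$, one may take $\varphi=0$ with $\kappa$ independent of $n$.*

**PROOF.** We may assume $n\varphi\le1/2$. Write $X_i^{[g]}=\sum_{|k|<g}A_kZ_{i-k}$. Let $G_{i,g}$ be the event that, for all $1\le r<r'\le g$, the parts of (1.2) with $r\le k<r'$ and with $r\le-k<r'$ both have norm at most $2\epsilon_r$. These events decrease in $g$ and contain $G_i$.

Fix a box $R'\subset R$, with shortest side $h\le1$. Put $\eta_l=2^{-l}h$ and $g_l=\lceil\kappa/\eta_l\rceil$. Since $g\min(1,\epsilon_g)<\kappa$, we have $\epsilon_{g_l}\le\eta_l$.

*Counts in a run.* Fix $l$ and write $g=g_l$, $\eta=\eta_l$. Let $B$ be a box whose sides are all at least $\eta$, one of them being at most $C\eta$. Put $E_i=G_{i,g}\cap\{X_i^{[g]}\in B\}$. We claim that for $i_1<\dots<i_r$,

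$$(2.18)\quad P(E_{i_1}\cap\dots\cap E_{i_r})\le C|B|\prod_{u=2}^rC\{\eta+\min(1,\epsilon_{i_u-i_{u-1}})\}.$$

Observe first that $\sum_{0\le k<a}A_kZ_{-k}$ differs from $X_0^+$ by an independent vector, whose norm is at most $\epsilon_a$ with probability at least $1/2$. Hence any coordinate of this partial sum falls in a given interval of length $b$ with probability at most $2M(b+2\epsilon_a)$. Likewise, for $a=g$ the partial sum falls in any translate of $B$ with probability at most $C|B|$.

For $u\ge2$ let $a=\min(g,i_u-i_{u-1})$. On $E_{i_u}$, one specified coordinate of $\sum_{-g<k<a}A_kZ_{i_u-k}$ lies in a fixed interval of length $C\eta+4\epsilon_a$. This larger event involves only errors with index above $i_{u-1}$. Given the errors with index above $i_u$, its probability is at most the $u$th factor in (2.18). Given the errors with index above $i_1$, the probability of $E_{i_1}$ is at most $C|B|$. Integrating from left to right proves (2.18).

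Let $K$ count the $E_i$ that occur in a run of $b\le2g$ consecutive indices. Each factor of the product in (2.18), summed over the possible gaps, is at most $C(2g\eta+\kappa)\le C\kappa$. Expanding $\prod_i(1+(e^t-1)1_{E_i})$ gives

$$(2.19)\quad E(e^{tK}-1)\le Ctb|B|,\qquad 0<t\le c/\kappa .$$

*Telescoping.* Put

$$\xi_{i,0}=1_{R'}(X_i^{[g_0]})1_{G_{i,g_0}},\qquad \xi_{i,l}=\{1_{R'}(X_i^{[g_l]})-1_{R'}(X_i^{[g_{l-1}]})\}1_{G_{i,g_l}}\quad(l\ge1).$$

Let $\chi_{i,0}=\xi_{i,0}$. For $l\ge1$, let $\chi_{i,l}$ indicate that $G_{i,g_l}$ occurs and $X_i^{[g_l]}$ is within $8\eta_l$ of $\partial R'$. Then $|\xi_{i,l}|\le\chi_{i,l}$. This neighbourhood of $\partial R'$ is covered by $2d$ boxes of the kind considered above, each of volume at most $C2^{-l}|R'|$. By convexity, (2.19) holds for the run sums $K$ of the $\chi_{i,l}$, with $2^{-l}|R'|$ in place of $|B|$.

If $|S|\le K$ and $|t|\le t_1=c/\kappa$, then

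$$\log Ee^{t(S-ES)}\le E(e^{tS}-1-tS)\le(t/t_1)^2E(e^{t_1K}-1).$$

Alternate runs of length $2g_l$ are independent. By the Cauchy–Schwarz inequality, both $S=\sum_{i=1}^n\xi_{i,l}$ and $S=\sum_{i=1}^n\chi_{i,l}$ therefore satisfy

$$(2.20)\quad Ee^{t(S-ES)}\le\exp(C\kappa t^2n2^{-l}|R'|),\qquad |t|\le c/\kappa .$$

For $0<\kappa|t|$ sufficiently small, choose $l^*\ge1$ with $2^{-l^*}\le\kappa|t|<2^{1-l^*}$. The sum $\sum_{l\le l^*}\xi_{i,l}$ takes only the values $0$ and $1$, because the $G_{i,g}$ decrease. It differs from $1_{R'}(X_i)$ by at most $\chi_{i,l^*}+1_{G_i^c}$. Also $E\chi_{i,l^*}\le C\kappa|t||R'|$. On $G=\bigcap_{i=1}^nG_i$ we thus have

$$tn(\hat F_n-F)(R')\le t\sum_{l\le l^*}\sum_i(\xi_{i,l}-E\xi_{i,l})+|t|\sum_i(\chi_{i,l^*}-E\chi_{i,l^*})+C\kappa t^2n|R'|+1 .$$

Apply Hölder's inequality with weight $2^{-l/2}/5$ for the $l$th sum of the $\xi$'s and weight $1/5$ for the sum of the $\chi$'s. The weights add up to less than one. Since $\kappa|t|2^{l^*/2}\le(2\kappa|t|)^{1/2}$, (2.20) applies to every factor, and

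$$E[e^{tn(\hat F_n-F)(R')};G]\le C\exp(C\kappa t^2n|R'|),\qquad |t|\le c/\kappa .$$

As $F(R')\le M|R'|$, Lemma 2.1 applies to $n\hat F_n/\kappa$ and $nF/\kappa$, with $n/\kappa$ in place of $n$. Adding $P(G^c)\le n\varphi$ gives (2.17). For the last assertion take $\epsilon_g=\|Z_0\|_\infty\sum_{|k|\ge g}\alpha_k$. Q.E.D.

## 3. DENSITY AND MODE ESTIMATION

Under Assumptions 1.1 and 1.2, $F$ has a density $f$ with bounded derivatives of every order. Indeed, select $2r$ groups instead of two in Step 1. The conditional density then contains $r$ compactly supported Lipschitz convolution factors. Its derivatives up to order $r$ are bounded by a constant times a power of $2^L$, where $L$ is the largest selected level. That power is integrable if $r_0$ is large enough.

For a bandwidth $\ell_n>0$ we consider the naive estimator

$$(3.1)\quad \hat f_n(y)=\ell_n^{-d}\hat F_n\big(y+(-\ell_n/2,\ell_n/2]^d\big).$$

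**THEOREM 3.1.** *Let Assumptions 1.1 and 1.2 hold, with $E\mathcal N^2<\infty$ and $E|X_0|^\eta<\infty$ for some $\eta>0$. For each $\delta>0$, almost surely for all large $n$, every box $R$ with sides at most $n^{-\delta}$ satisfies*

$$(3.2)\quad |\hat F_n(R)-F(R)|\le C\Big\{\Big(\frac{|R|\log n}n\Big)^{1/2}+\frac{\log n}n\Big\}.$$

*In particular, for $\ell_n=(n^{-1}\log n)^{1/(d+4)}$,*

$$(3.3)\quad \sup_y|\hat f_n(y)-f(y)|=O\big((n^{-1}\log n)^{2/(d+4)}\big)\quad a.s.$$

**PROOF.** Use Theorem 2.1 with $q=2$ and $m_n=n^{1/2}\log n$. Since $P(M_{2^{k+1}}>m_{2^k})=O(k^{-2})$, monotonicity gives $M_n\le m_n$ eventually, a.s. The cube $[-n^{2/\eta},n^{2/\eta}]^d$ eventually contains the whole sample, and its complement has $F$-measure $O(n^{-2})$. So only boxes meeting this cube matter.

Each such $R$ lies in a box with corners in $n^{-1}\mathbb Z^d$ and volume $v\le|R|+C/n$. Polynomially many of these grid boxes suffice. Apply (2.2) to each of them with

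$$\lambda=K\{(v\log n)^{1/2}+n^{-1/2}\log n\},\qquad K\ge1.$$

The first term is at most $Cn^{-cK}$. In the second term the base is $(\log n)^{-2}$, and the exponent is at least $c(v\log n)^{-1/2}$, which exceeds a positive power of $n$. For large $K$, the Borel–Cantelli lemma gives (3.2). The bias of $\hat f_n$ is uniformly $O(\ell_n^2)$, and (3.3) follows. Q.E.D.

Because (3.2) also controls thin boxes, it gives more for the mode estimator of Chernoff (1964) than (3.3) alone would.

**THEOREM 3.2.** *Under the assumptions of Theorem 3.1, let $f$ have a unique maximum at $\vartheta$, with nonsingular Hessian there. Take $\ell_n=(n^{-1}\log n)^{1/(d+7)}$ and let $\hat\vartheta_n$ maximize $\hat f_n$. Then*

$$(3.4)\quad |\hat\vartheta_n-\vartheta|=O\big((n^{-1}\log n)^{2/(d+7)}\big)\quad a.s.$$

**PROOF.** By (3.2), $\hat f_n\to f$ uniformly. Since $f$ vanishes at infinity, $r=|\hat\vartheta_n-\vartheta|\to0$. The gradient of $E\hat f_n-f$ is uniformly $O(\ell_n^2)$. Each of the two set differences of the windows at $\vartheta$ and $\hat\vartheta_n$ is a disjoint union of at most $d$ boxes of volume at most $\ell_n^{d-1}r$. Using $\hat f_n(\hat\vartheta_n)\ge\hat f_n(\vartheta)$ and (3.2), we find for large $n$

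$$cr^2\le f(\vartheta)-f(\hat\vartheta_n)\le C(\ell_n^2r+\ell_n^3r^{1/2}+\ell_n^7).$$

Hence $r=O(\ell_n^2)$. Q.E.D.

For $d=1$ the rates are $(n^{-1}\log n)^{2/5}$ and $(n^{-1}\log n)^{1/4}$. The exponents obtained by Chanda and Ruymgaart (1987) are strictly below $2/5$ and $1/5$, respectively. For causal processes with sufficiently smooth errors, the first rate also follows from Wu (2006).

## 4. DISCUSSION AND EXAMPLES

In this section $d=d'=1$. Condition (1.3) holds with $\gamma=1$ for every density of bounded variation, including the uniform, exponential, Student and stable densities. Assumption 1.2(ii) excludes only finite moving averages, for which (1.1) applies with a fixed $m$.

**THE EXPONENTIAL MOMENT.** For nonnegative coefficients, the condition under which we removed the remainder is exactly the right one.

**THEOREM 4.1.** *Let $d=d'=1$, let Assumptions 1.1 and 1.2 hold, and let all $A_k\ge0$. There are constants for which (2.3) holds for all $n$, all $\lambda>0$ and all intervals of length at most one if and only if $Ee^{\theta\mathcal N}<\infty$ for some $\theta>0$.*

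**PROOF.** Sufficiency is part of Theorem 2.1. For necessity we use a change of measure, as in lower bounds for large deviations. Suppose that $Ee^{\theta\mathcal N}=\infty$ for every $\theta>0$.

After changing the sign of the errors if necessary, there is $a>0$ with the following property. For every $\theta>0$ one can find $z>0$ and $g\in\mathbb N$ such that

$$(4.1)\quad N_g:=\sum_{|k|\le g}\min(1,A_kz)\ge1,\qquad P(Z_0\le z/2)\ge a,\qquad P(Z_0\ge z)\ge e^{-\theta N_g}.$$

Indeed, if $\sum A_k=\infty$, convergence of (1.2) forces $Z_0$ to take both signs. We then fix $z>0$ with $P(Z_0\ge z)>0$ and take $g$ large. If $\sum A_k<\infty$, then $N$ is continuous and increases to infinity, and we may assume that $N(\max(Z_0,0))$ has no exponential moment. Thus $P(Z_0\ge z)\ge e^{-\theta N(z)/2}$ for arbitrarily large $z$, and we choose $g$ with $N_g\ge N(z)/2$.

Mark each $j\in[1-g,n+g]$ independently with probability $1/N_g$. If $j$ is marked and $Z_j<z$, replace $Z_j$ by an independent draw from the law of $Z_0$ given $Z_0\ge z$. The new law of $Z_j$ is a mixture of the old law and this conditional law, the latter with weight $1/N_g$. By convexity and (4.1), the new error sequence has relative entropy at most $(n+2g)\theta$ with respect to the old one.

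The new observations satisfy

$$X_i'-X_i\ge\tfrac12\sum_{|k|\le g}\min(1,A_kz)\,1\{i-k\text{ is marked},\ Z_{i-k}\le z/2\},\qquad 1\le i\le n.$$

The sum has mean in $[a,1]$ and variance at most its mean. With $\eta=a/8$, the Paley–Zygmund inequality gives $P(X_i'\ge X_i+2\eta)\ge\eta$.

Let $\tilde F$ be the average of the laws of $X_1',\dots,X_n'$, and identify laws with distribution functions. Choose $K$ with $P(|X_0|\ge K)\le\eta/2$. With probability at least $\eta/2$, the interval $[X_i,X_i')$ meets the finite set $\eta\mathbb Z\cap[-K,K+1]$. Hence $F(y)-\tilde F(y)\ge c_1$ at some point $y$ of this set.

Choose $K'\in\mathbb N$ with $F(K+1-K')\le c_1/2$. One of the $K'$ unit intervals $R$ making up $(y-K',y]$ satisfies $F(R)-\tilde F(R)\ge2c_2$, where $c_2=c_1/(4K')$ depends on neither $\theta$ nor $n$.

Consider $\mathcal E=\{\hat F_n(R)\le F(R)-c_2\}$. Under the new law $P'$, Markov's inequality gives $P'(\mathcal E)\ge c_2$. Under the old law, (2.3) would give $P(\mathcal E)\le Ce^{-c_3n}$, with $c_3$ independent of $\theta$. Relative entropy is at least $P'(\mathcal E)\log(1/P(\mathcal E))-\log2$. Letting $n\to\infty$ we obtain $\theta\ge c_2c_3$, although $\theta>0$ was arbitrary. Q.E.D.

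**ARMA-PROCESSES.** If the coefficients decrease geometrically in both directions, then $N(r)\le C\log(2+r)$. Under Assumption 1.2, inequality (2.3) therefore holds as soon as the errors have a finite moment of some positive order. For merely summable coefficients we have $\mathcal N\le C|Z_0|$. Finite variance then suffices for (2.15) with $q=2$, and an exponential moment suffices for (2.3).

The volume in (2.3) cannot be replaced by $F(R)$. Let $X_i=X_{i-1}/2+Z_i$ with uniform $(0,1)$ errors, and let $R=(0,h]$. Then $0<F(R)=O(h^r)$ for every $r$, as $h\to0$. All $n$ observations lie in $R$ with probability at least $F(R)(h/2)^{n-1}$. Inequality (2.3) with $F(R)$ in place of $v$ would bound this probability by $CF(R)^{cn}$. That is false for a fixed $n\ge2/c$ and small $h$.

**DISCRETE ERRORS.** In Rosenblatt's non-mixing example, $X_i=\sum_{k\ge1}2^{-k}Z_{i-k}$ with fair $\{0,1\}$ errors. Theorem 2.2 applies with $\kappa=3$ and $\varphi=0$. Its Bernstein form cannot be upgraded to (2.3): all $n$ observations lie in $(0,2^{-n}]$ with probability $2^{1-2n}$, whereas (2.3) would give $Ce^{-cn^2}$.

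Next let $|A_k|\asymp(1+|k|)^{-\tau}$ with $\tau>3/2$, and let the errors be nondegenerate, centred and sub-Gaussian. Their characteristic function has modulus at most $e^{-cu^2}$ near zero. That of $X_0^+$ is therefore $O(\exp(-c|u|^{1/\tau}))$, so $X_0^+$ has a bounded density. The thresholds $\epsilon_g=Kg^{1/2-\tau}(\log2ng)^{1/2}$, with $K$ large, give

$$n\varphi=O(n^{-2}),\qquad \kappa=O\big((\log 2n)^{1/(2\tau-1)}\big).$$

The power of $n$ in (1.1) is thus replaced by a power of $\log n$. For bounded errors and $\tau>2$ it is replaced by a constant.

**STABLE ERRORS.** Let the errors be symmetric stable with index $\beta\in(0,2)$, and let $A_k=O(|k|^{-\tau})$, with infinitely many $A_k\ne0$. For $\tau>1$ we have $N(r)\le C(1+r^{1/\tau})$. Corollary 2.1 therefore applies with $q=\tau\beta$ whenever

$$(4.2)\quad \tau>2/\beta .$$

The corresponding condition of Chanda and Ruymgaart (1987), given for $\beta<1$, is $\tau>1+5/\beta$.

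Neither the threshold in (4.2) nor the exponent $q$ can be improved. Take $A_k=(1+|k|)^{-\tau}$ with $\tau\beta>1$, and $R=(0,v]$ with $v\le1$, so that $F(R)\ge f(1)v$. Deleting one term from $X_i$ leaves a symmetric stable variable whose scale is bounded away from zero and infinity.

Let $K$ be large and $1\le j\le n$. On $\{Z_j\ge Kn^\tau\}$ we have $A_{i-j}Z_j\ge K$ for all $1\le i\le n$, and hence $E[\hat F_n(R)\mid Z_j]\le F(R)/4$. Then $\hat F_n(R)\le F(R)/2$ with conditional probability at least $1/2$. These $n$ events are independent and have probabilities of order $n^{-\tau\beta}$. Bonferroni's inequality gives, for large $n$,

$$(4.3)\quad P\big(\omega_n(R)\ge\tfrac12f(1)n^{1/2}v\big)\ge cn^{1-\tau\beta}.$$

For $\tau\beta>2$ this matches the remainder in (2.15) at this value of $\lambda$, uniformly in $v$. For $1<\tau\beta<2$ it shows that (2.15) fails for every $q\ge2$.
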